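\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[ruled]{algorithm2e}
\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\df}{def}

\begin{document}

\title{Learning all quantum circuits of $T$-depth two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact learning of an unknown $n$-qubit Clifford$+T$ circuit from queries to the circuit alone, without its inverse. Polynomial-time algorithms were recently found for circuits with one stage of $T$ gates, and for circuits whose $T$ gates rotate about independent Pauli axes. We show that \emph{every} ancilla-free circuit with two stages of $T$ gates can be learned with $O(n^2)$ queries in time $O(n^6)$. Nothing is assumed about the number of $T$ gates, the three Clifford stages, or the dependencies among the axes. The hypothesis is a Clifford$+T$ circuit equal to the target up to a global phase, and it has $T$-depth two when clean ancillas are allowed. The main step is a classification of quadratic equations obeyed by Bell samples from a random symmetry sector of the circuit. For one stage of $T$ gates, we reduce the number of queries from $O(n^2)$ to the optimal $O(n)$, with running time $O(n^3)$.
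\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{uppose} that we may run a quantum device on inputs of our choice but cannot look inside it. When can we efficiently write down a circuit that does the same thing? We study this question for the $n$-qubit circuits
\begin{equation}\label{eq:depth}
U=C_d\,T^{\mathbf v_d}\,C_{d-1}\cdots C_1\,T^{\mathbf v_1}\,C_0 ,
\end{equation}
where the $C_j$ are Clifford circuits and $T^{\mathbf v}$ applies $T=\mathrm{diag}(1,\exp(\mathrm i\pi/4))$ to the qubits selected by $\mathbf v\in\{0,1\}^n$. Following Lai and Cheng~\cite{LC22}, we say that $U$ has \emph{$T$-depth} at most $d$. The target uses no ancillas, and all the $C_j$ and $\mathbf v_j$ are unknown. A \emph{query} applies $U$ once to $n$ of the learner's qubits. The learner has no access to $U^\dag$, $U^*$ or controlled-$U$.

The case $d=0$ is well understood. Low learned Clifford circuits with $O(n)$ queries to $U$ and $U^\dag$ and proved that $\Omega(n)$ queries are needed~\cite{Low09}. Skaras and Ginsparg removed the need for $U^\dag$~\cite{SG25}. Circuits and states with $k$ arbitrarily placed $T$ gates can be learned at a cost exponential in $k$, by first finding their Pauli symmetries~\cite{LOLH24,GIKL25}. Grewal and Liang used queries to $U$ and $U^\dag$ to learn the composition of such a circuit with a shallow one~\cite{GL25}.

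Learning by $T$-depth was introduced in~\cite{LC22}. The main theorem there concerns circuits of $T$-depth one with $k$ $T$ gates that satisfy a condition called full $T$-rank. It learns their action on the computational basis with $O(3^kn)$ queries in time $O(n^3+3^kn)$. Large $k$ and larger $T$-depth were left open. Two recent papers settled the first question by observing that a tensor product hidden by a Clifford circuit forces quadratic equations on Bell samples. Haug learned every circuit of $T$-depth one with $O(n^2)$ queries in polynomial time~\cite[Corollary 5]{Haug26}. Aguilar, Jerbi, Eisert and Bittel wrote a Clifford$+T$ circuit as a Clifford circuit times rotations about Pauli axes, and learned it in polynomial time when these axes are independent~\cite[Theorem 5]{AJEB26}. They also note that dependencies confined to subsystems of $O(\log n)$ qubits can be tolerated.

The axes of one $T$ stage are always independent. The axes of two stages can satisfy up to $n$ independent relations, spread over all the qubits. To our knowledge, no polynomial-time algorithm was known for general circuits of $T$-depth two, even with queries to $U^\dag$. Our main result provides one.

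\begin{theorem}[Learning circuits of $T$-depth two]\label{thm:two}
There is an algorithm that makes $O(n^2)$ queries to an arbitrary $n$-qubit circuit $U$ of $T$-depth at most two, runs in time $O(n^6)$, and with probability at least $1-3^{-n}$ outputs an $n$-qubit Clifford$+T$ circuit of $O(n^3)$ gates equal to $U$ up to a global phase. With $O(n^3)$ ancillas, prepared in and returned to $\ket0$, this circuit can be arranged to have $T$-depth two.
\end{theorem}

Our second result determines the query complexity for one stage.

\begin{theorem}[Query-optimal learning at $T$-depth one]\label{thm:one}
There is an algorithm that makes $O(n)$ queries to an arbitrary $n$-qubit circuit $U$ of $T$-depth at most one, runs in time $O(n^3)$, and with probability at least $1-3^{-n}$ outputs an ancilla-free circuit of $T$-depth at most one equal to $U$ up to a global phase. The output has the same number of $T$ gates as $U$.
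\end{theorem}

Theorem~\ref{thm:one} removes the factor $3^k$, the rank condition and the restriction on inputs from the main theorem of~\cite{LC22}. It saves a factor $n$ over~\cite{Haug26}. It is optimal, since Clifford circuits already require $\Omega(n)$ queries, even with bounded error~\cite{Low09}, \cite[Appendix D]{CCLW26}. Table~\ref{tab} compares these results.

The difficulty at $T$-depth two comes from the axes that the two stages have in common. They are conserved by the circuit and split it into sectors, possibly exponentially many. Within a sector, the Choi state is a Clifford image of a product of two states, one for each stage. The methods of~\cite{Haug26,AJEB26} find such products after all stabilizers have been removed, and then do tomography on small factors. Here the factors can have $\Theta(n)$ qubits. Moreover, the stabilizers change from sector to sector, while we need one description valid in all sectors.

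We use the quadratic equations of~\cite{Haug26,AJEB26}, but draw a new random sector for each sample. Changing the sector turns individual $T$ gates into $T^\dag$ gates, and this leaves very few equations that hold throughout (Lemma~\ref{lem:stage}). They split the circuit into blocks (Lemma~\ref{lem:blocks}). In every block of two or more qubits, they single out the bases in which the two stages are diagonal (Lemma~\ref{lem:pairing}). One family of single-qubit blocks needs an additional test (Lemma~\ref{lem:exceptional}). Once the bases are known, the phases are found by interpolation.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
\hline\hline
Target & Queries & Time & Source\\ \hline
$T$-depth one, full $T$-rank, computational basis & $O(3^kn)$ & $O(n^3+3^kn)$ & \cite{LC22}\\
$T$-depth one & $O(n^2)$ & $\mathrm{poly}(n)$ & \cite{Haug26}\\
Independent axes & $\mathrm{poly}(n)$ & $\mathrm{poly}(n)$ & \cite{AJEB26}\\ \hline
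$T$-depth one & $\Theta(n)$ & $O(n^3)$ & Theorem~\ref{thm:one}\\
$T$-depth two & $O(n^2)$ & $O(n^6)$ & Theorem~\ref{thm:two}\\
\hline\hline
\end{tabular}
\caption{Learning $n$-qubit circuits with $k$ $T$ gates.}\label{tab}
\end{table}

Section~\ref{sec:prelim} collects known tools, and Section~\ref{sec:normal} gives a normal form. Theorem~\ref{thm:one} is proved in Section~\ref{sec:one}. Section~\ref{sec:bell} classifies the quadratic equations, and Section~\ref{sec:two} proves Theorem~\ref{thm:two}. Open problems appear in Section~\ref{sec:disc}.

\section{Preliminaries}\label{sec:prelim}

Let $\omega=\exp(\mathrm i\pi/4)$ and $S=T^2$, and let $H$ be the Hadamard gate. The symbol $\doteq$ denotes equality up to a global phase. \emph{With high probability} means with failure probability at most $2^{-cn}$, where $c$ can be any constant at the expense of the constants in $O(\cdot)$.

\subsection{Pauli operators and Bell sampling}

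The Pauli operator $\sigma_P=X^xZ^u$ has \emph{label} $P=(x,u)\in\F^{2N}$. Put $[P,P']=x\cdot u'+u\cdot x'$. A subspace on which this form vanishes is \emph{isotropic}. A Clifford circuit acts on labels by a symplectic matrix, which we denote by the same letter. A circuit of $O(N^2)$ gates with a given symplectic matrix can be found in time $O(N^3)$~\cite{AG04}.

A \emph{quadratic} is a polynomial of degree at most two over $\F$. A nonzero quadratic equals $1$ on at least a quarter of its domain. We write $Q\equiv Q'$ if $Q+Q'$ is affine. This holds exactly when $Q$ and $Q'$ have the same \emph{polar form}
\[
\widetilde Q(w,w')=Q(w+w')+Q(w)+Q(w')+Q(0),
\]
which is bilinear and alternating.

A \emph{Bell sample} of $\ket\psi$ is the outcome $(x,u)$ of measuring $\ket\psi\ket\psi$ in the basis $2^{-N/2}\sum_t(-1)^{u\cdot t}\ket{t,t+x}$~\cite{Mon17}. We use two standard facts; see, for example,~\cite{Haug26}.
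\begin{itemize}
\item[(B1)] Applying a Pauli operator to $\ket\psi$ does not change the distribution. Applying a Clifford circuit $C$ transforms the sample by an affine map with linear part $C$.
\item[(B2)] A Bell sample $w$ satisfies $|\E(-1)^{[P,w]}|=|\bra\psi\sigma_P\ket\psi|^2$.
\end{itemize}
If $\ket\psi=2^{-N/2}\sum_t\phi(t)\ket t$ with $|\phi(t)|=1$, then
\begin{equation}\label{eq:flat}
\Pr[x,u]=2^{-N}\big|\E_t\,\phi(t)\phi(t+x)(-1)^{u\cdot t}\big|^2 .
\end{equation}
By Parseval's identity $x$ is uniform, and by Fourier inversion
\begin{equation}\label{eq:auto}
\E\big[(-1)^{r\cdot u}\mid x\big]=\E_t\,\rho(t)\rho(t+x),\qquad \rho(t)=\phi(t+r)\overline{\phi(t)}.
\end{equation}

The \emph{Choi state} $2^{-N/2}\sum_t\ket t\otimes U\ket t$ costs one query. We write its Bell sample as $(P,R)$, with $P$ on the input side and $R$ on the output side. The Choi state of $C'UC$ is obtained by applying $C^\top\otimes C'$. Hence its sample is distributed as $(C^{-1}P,C'R)$ plus a constant.

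\subsection{Diagonal gates}

For $F:\F^N\to\mathbb Z_8$, let $D_F=\sum_w\omega^{F(w)}\ket w\bra w$ and $\Delta_aF(w)=F(w+a)-F(w)$. A Boolean function inside a $\mathbb Z_8$-valued expression is read as the integer $0$ or $1$. We say that $F$ has \emph{level} $j$ if all its $(j+1)$-fold differences vanish, so that each level contains the lower ones. Levels are preserved by sums and by affine substitutions. The functions of levels $1$, $2$ and $3$ are, respectively, those of the forms~\cite{TZ12,CGK17}
\begin{gather}
c+4\sum_i c_iw_i,\qquad c+2\sum_i c_iw_i+4\sum_{i<j}c_{ij}w_iw_j,\nonumber\\
c+\sum_i c_iw_i+2\sum_{i<j}c_{ij}w_iw_j+4\sum_{i<j<l}c_{ijl}w_iw_jw_l .\label{eq:cubic}
\end{gather}
In particular, an affine Boolean function times a function of level $2$ has level $3$.

The diagonal Clifford circuits are, up to phase, the $D_F$ of level $2$. Each monomial in~\eqref{eq:cubic} is an integer combination of at most seven parities. Thus a gate $D_F$ of level $3$ has an ancilla-free circuit of $O(N^3)$ gates. Computing all the parities into ancillas gives it $T$-depth one~\cite{Sel13}.

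If $F$ has level $3$, then $\Delta_xF$ has level $2$. A Pauli expectation of $D_F\ket{+^N}$ is therefore an overlap of two stabilizer states, and its squared modulus is $1$ or at most $1/2$~\cite{AG04}. Together with (B2), this gives a third fact.
\begin{itemize}
\item[(B3)] Let $F$ have level $3$. For any Clifford image of $D_F\ket{+^N}\otimes\ket{0\cdots0}$, a linear function of the Bell sample is either constant or takes each value with probability at least $1/4$.
\end{itemize}

The next lemma is the known method of learning a polynomial from its derivatives~\cite{BV97,Mon12,ABDY23}, in the form that we need.

\begin{lemma}\label{lem:phase}
Let $F(x,z)$ have level $3$ on $\F^m\times\F^\kappa$, where $m+\kappa\le n$. Suppose that for any chosen $z$ we can apply $D_{F(\cdot,z)}$ up to a global phase. The following can be found with certainty.
\begin{enumerate}[(a)]
\item With $O(1)$ uses, for given $a,b\in\F^{m+\kappa}$, the vector $\lambda$ such that $\Delta_a\Delta_bF(x,0)=\mathrm{const}+4\lambda\cdot x$.
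\item With $O(n^2)$ uses, the function $F(x,z)-F(0,z)$. If $\kappa=0$ and $F$ has level $2$, then $O(n)$ uses suffice.
\end{enumerate}
\end{lemma}
\begin{proof}
The inverse of each available gate is its seventh power. Hence $16$ uses and some $X$ gates implement the diagonal gate of $\Delta_a\Delta_bF(\cdot,0)$. This gate is $Z^\lambda$ up to phase. Applying it to $\ket{+^m}$ and measuring in the $X$ basis proves (a).

When $a$ and $b$ are the $i$th and $j$th unit vectors, $\lambda_l=c_{ijl}$ for $l\notin\{i,j\}$. This gives all the cubic coefficients that involve $x$. A single value $F(x,z)-F(0,z)\in\mathbb Z_8$ is found exactly by three-bit phase estimation on the span of $\ket0$ and $\ket x$. The values at points of Hamming weight at most two give the remaining coefficients. At level $2$, first differences along unit vectors give the quadratic coefficients as in (a), and the $n$ points of weight one give the linear ones.
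\end{proof}

\section{A normal form for two $T$ stages}\label{sec:normal}

We first separate the qubits on which the two stages commute from the rest.

\begin{definition}\label{def:normal}
A unitary $W=\sum_{z\in\F^\kappa}W_z\otimes\ket z\bra z$ on $m+\kappa$ qubits is in \emph{normal form} if
\begin{gather*}
\bra yW_z\ket x=2^{-m/2}(-1)^{x\cdot y}\,\omega^{f(x,z)+g(y,z)+\theta(z)},\\
f(x,z)=\sum_{i=1}^kA_i(x,z)+4\,x\cdot\Lambda z,\qquad g(y,z)=\sum_{j=1}^{k'}B_j(y,z)+4\,y\cdot\Lambda'z .
\end{gather*}
Here $\theta$ has level $3$, and $\Lambda,\Lambda'$ are binary matrices. The functions $A_i(x,z)=a_i\cdot x\oplus A_i(0,z)$ and $B_j(y,z)=b_j\cdot y\oplus B_j(0,z)$ are affine Boolean functions such that:
\begin{itemize}
\item[(N1)] the linear parts of the $A_i$ are linearly independent, and so are those of the $B_j$;
\item[(N2)] the $a_i$ are nonzero and span $\F^m$, and the same holds for the $b_j$.
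\end{itemize}
We call $z$ the \emph{sector}. The $a_i$ may be dependent and may repeat, and so may the $b_j$.
\end{definition}

\begin{lemma}\label{lem:normal}
If $U$ has $T$-depth at most two, then $U\doteq C'WC$ with $C,C'$ Clifford and $W$ in normal form. If $U$ has $T$-depth at most one, we may take $m=0$ and $\theta$ a sum of affine Boolean functions with independent linear parts, one for each $T$ gate.
\end{lemma}
\begin{proof}
Move $C_1$ in~\eqref{eq:depth} to the left. Each stage is then, up to phase, a product of rotations $\exp(-\mathrm i\pi\sigma/8)$ about independent commuting Hermitian Pauli operators. Let $\cA$ and $\cB$ be the isotropic spaces spanned by the labels of the first and second stages. Put $\cA_0=\cA\cap\cB^\perp$ and $\cB_0=\cB\cap\cA^\perp$.

The pairing between $\cA/\cA_0$ and $\cB/\cB_0$ is nondegenerate. Lifting dual bases gives $m$ symplectic pairs. The space $\cA_0+\cB_0$ is isotropic and orthogonal to these pairs. After conjugation by a Clifford circuit, the pairs are $Z_i\in\cA$ and $X_i\in\cB$ for $i\le m$, and $\cA_0+\cB_0$ lies in the span of $Z_{m+1},\dots,Z_n$.

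Up to phases, the stages are now $D_{\sum A_i}$ and $H^{\otimes m}D_{\sum B_j}H^{\otimes m}$, where the affine functions $A_i$ and $B_j$ satisfy (N1). The $a_i$ span $\F^m$ because $Z_1,\dots,Z_m\in\cA$, and likewise the $b_j$. Absorb the leftmost $H^{\otimes m}$ into $C'$, and move the terms with $a_i=0$ or $b_j=0$ into $\theta$. For a single stage, $\cB=0$ and so $m=0$.
\end{proof}

\begin{example}
Let $L$ be any CNOT circuit and $U=T^{\otimes n}L\,(H^{\otimes m}\otimes I)\,T^{\otimes n}$. The $2n$ axes satisfy $n-m$ independent relations. For $m=n/2$ there are $2^{n/2}$ sectors, each of $n/2$ qubits.
\end{example}

The learner locates the sectors from the Pauli operators that $U$ maps to Pauli operators, as in~\cite{LOLH24,GIKL25}. We must check that this succeeds even when the two stages partly cancel.

\begin{lemma}\label{lem:sectors}
Let $U$ have $T$-depth at most two. With $O(n)$ queries and in time $O(n^3)$, we can find with high probability an integer $m$ and Clifford circuits $G,G'$ such that
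\begin{equation}\label{eq:sectors}
G'UG\doteq\sum_z C'W_zC\otimes\ket z\bra z
\end{equation}
for some $W$ in normal form and some $m$-qubit Clifford circuits $C,C'$. If $U$ has $T$-depth at most one and $k$ $T$ gates, then $m=0$ and $\theta$ is a sum of $k$ independent linear Boolean functions and a function of level $2$.
\end{lemma}
\begin{proof}
Let $\cN(U)$ be the space of labels $P_0$ such that $U\sigma_{P_0}U^\dag\doteq\sigma_{R_0}$ for some $R_0$. By (B2), this equation holds exactly when $[P_0,P]+[R_0,R]$ is constant on Bell samples of the Choi state. By Lemma~\ref{lem:normal}, that state is of the kind covered by (B3). A union bound over the $2^{4n}$ linear functions shows that $O(n)$ samples determine all the pairs $(P_0,R_0)$ with high probability.

Choose any maximal isotropic subspace $K$ of $\cN(U)$, and put $m=n-\dim K$. Choose $G$ mapping $Z_{m+1},\dots,Z_n$ to a basis of $K$. Choose $G'$ so that $G'UG$ commutes with these $Z_i$ up to signs. One query on $\ket{0^n}$ reveals the signs, and $X$ gates correct them. We prove~\eqref{eq:sectors} in three steps.

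1) For $W$ in normal form, the span $K_0$ of the $Z$ labels of the sector qubits is maximal isotropic in $\cN(W)$. Indeed, an element of $\cN(W)$ orthogonal to $K_0$ is, modulo $K_0$, a label $(x,u)$ on the other qubits. It satisfies $W_zX^xZ^u\doteq X^yZ^vW_z$ for all $z$, with $(y,v)$ fixed. Comparing matrix entries shows that
\[
f(t+x,z)-f(t,z)+4(u+y)\cdot t
\]
does not depend on $t$. Equating its values at $t$ and $t+x$ gives
\[
\sum_{i:\,a_i\cdot x=1}\big(2-4A_i(t,z)\big)=4(u+y)\cdot x\pmod 8\qquad\text{for all }t,z.
\]
By (N1) the sum is empty, so $x=0$ by (N2). The first display then gives $u=y$. By symmetry $y=0$, and so $(x,u)=0$.

2) We can choose the decomposition $U\doteq C'WC$ of Lemma~\ref{lem:normal} so that $CK=K_0$. Both $K$ and $C^{-1}K_0$ are maximal isotropic in $\cN(U)$, so both contain its radical. The symplectic group of the quotient by the radical is generated by transvections and is transitive on maximal isotropic subspaces. The transvection along a label in $\cN(U)$ is implemented by $\exp(\mathrm i\pi\sigma/4)$, with $\sigma$ the corresponding Hermitian Pauli operator, and $U$ conjugates this gate to a Clifford circuit. Hence there is a Clifford circuit $J$ such that $JK=C^{-1}K_0$ and $J'=UJU^\dag$ is Clifford. Now use $U\doteq(J'^\dag C')W(CJ)$.

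3) We now have $G'UG\doteq C'_1WC_1$, where $C_1$ preserves $K_0$. Conjugating $W$ by an affine permutation of $z$ preserves the normal form. So we may assume that $C_1$, and hence $C_1'$, commutes with $Z_{m+1},\dots,Z_n$. Such a Clifford circuit maps each Pauli operator on the first $m$ qubits to another one times a product of these $Z_i$. It is therefore a product, in either order, of an $m$-qubit Clifford circuit and a gate
\[
\sum_z\omega^{h(z)}X^{\Lambda_1z}Z^{\Lambda_2z}\otimes\ket z\bra z,\qquad h\text{ of level }2 .
\]
Absorb the two gates of this kind into $W$. This shifts $x$ and $y$ by linear functions of $z$, changes $\Lambda$ and $\Lambda'$, and adds a function of level $2$ to $\theta$. Conditions (N1) and (N2) are unaffected, which proves~\eqref{eq:sectors}.

For the last claim, use $1\oplus A=A+(1-2A)$ to make the affine summands of $\theta$ linear.
\end{proof}

Whenever the learner has chosen Clifford circuits to apply before and after $U$, we keep the name $U$ for the result. They are undone in the final hypothesis.

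\section{Learning circuits of $T$-depth one}\label{sec:one}

After Lemma~\ref{lem:sectors}, a target of $T$-depth one is $U\doteq D_\theta$, where
\[
\theta(z)=\sum_{i=1}^k(d_i\cdot z)+\theta_2(z),
\]
the $d_i$ are independent, and $\theta_2$ has level $2$. Since $\Delta_a\Delta_b(d\cdot z)=(d\cdot a)(d\cdot b)\big(4(d\cdot z)-2\big)$, Lemma~\ref{lem:phase}(a) evaluates
\[
\pi(a,b)=\sum_i(d_i\cdot a)(d_i\cdot b)\,d_i\in\F^n
\]
with $O(1)$ queries. The map $Mb=\pi(b,b)$ is linear, and its image is $\cA=\mathrm{span}\{d_i\}$. Define a product on $\cA$ by
\[
\Big(\sum_i\alpha_id_i\Big)*\Big(\sum_i\beta_id_i\Big)=\sum_i\alpha_i\beta_id_i .
\]
Then $Ma*Mb=\pi(a,b)$. Once $M$ is known, each product costs $O(1)$ queries.

Algorithm~\ref{alg:one} maintains a direct sum decomposition of $\cA$ into \emph{parts}, each spanned by some of the $d_i$. Its saving comes from testing all the parts with the same products.

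\begin{algorithm}[h]
\Input{An oracle for $U$ of $T$-depth at most one.}
\Output{A circuit of $T$-depth at most one for $U$.}
\begin{enumerate}[(1)]
\item Apply Lemma~\ref{lem:sectors}. Compute $M$ from $n$ values of $\pi$. Start with the single part $\cA$.
\item While the largest dimension $d$ of a part exceeds one, do the following round.
\begin{itemize}
\item Choose $c\in\cA$ uniformly. For $j=1,\dots,d$, multiply $c$ by the sum of the $j$th basis vectors of all parts that have one.
\item Decompose the results along the parts, which gives the map $a\mapsto c*a$ on each part. Replace each part by the kernel and image of this map, discarding zero spaces.
\end{itemize}
\item Read off $d_1,\dots,d_k$. Find a CNOT circuit $L$ whose first $k$ output bits are the $d_i\cdot z$.
\item Learn $D_{\theta_2}\doteq UL^\dag(T^{\dag\otimes k}\otimes I)L$ by Lemma~\ref{lem:phase}(b). Output $D_{\theta_2}L^\dag(T^{\otimes k}\otimes I)L$, with the Clifford circuits of step (1) undone.
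\end{enumerate}
\caption{Learning a circuit of $T$-depth one}\label{alg:one}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Multiplication by $c$ preserves each part. It fixes or annihilates each $d_i$ independently with probability $1/2$. Thus every round refines a partition of $\{d_1,\dots,d_k\}$ at random, and the output is correct whenever step (1) succeeds. Steps (1) and (4) use $O(n)$ queries. It remains to bound the number $Y$ of products in step (2).

Let $b$ run down through the powers of two from $2^{\lceil\log_2n\rceil}$ to $2$. Let $R_b$ count the rounds with $b/2<d\le b$, so that $Y\le\sum_bbR_b$. Condition on the history until $d\le b$ first holds. There are then at most $n2^b$ sets of $b/2+1$ vectors $d_i$ that lie in a common part. Each set stays together for $r$ rounds with probability $2^{-rb/2}$. Hence, conditionally, $\Pr[R_b>r]\le n2^{b-rb/2}$ and
\[
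\E\,2^{bR_b/4}\le1+\sum_{r\ge0}2^{b(r+1)/4}\,n2^{b-rb/2}\le5n\,2^{5b/4}.
\]
Multiplying these bounds and using $\sum b\le4n$ gives $\E\,2^{Y/4}\le(5n)^{\lceil\log_2n\rceil}2^{5n}=2^{O(n)}$. By Markov's inequality, $Y=O(n)$ with high probability. We stop the algorithm if it exceeds this budget.

Each query is accompanied by $O(n^2)$ gates. A round takes $O(n^2d)$ classical operations, since it changes the basis by a block diagonal matrix with blocks of size at most $d$. The total time is $O(n^3)$.
\end{proof}

\section{Characterizing Bell samples at $T$-depth two}\label{sec:bell}

By Lemma~\ref{lem:sectors}, we may now assume that $U=\sum_zU_z\otimes\ket z\bra z$ with $U_z=C'W_zC$. Let $m\ge1$. A \emph{sector sample} is obtained by choosing $z$ uniformly and taking a Bell sample $(P,R)$ of the Choi state of $U_z$. It costs two queries.

Take $O(n^2)$ sector samples, and let $\cK$ be the space of quadratics in $(P,R)$ that vanish on all of them. Gaussian elimination finds $\cK$ in time $O(n^6)$. There are $2^{O(n^2)}$ quadratics, so with high probability
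\begin{equation}\label{eq:good}
\Pr[Q(P,R)\ne0]\le\epsilon:=1/128\qquad\text{for every }Q\in\cK .
\end{equation}
We assume~\eqref{eq:good} throughout this section.

The unknown $C$ and $C'$ act on $P$ and $R$ separately, by affine symplectic maps. We do the analysis in the coordinates of $W$, and return to those of the learner in Section~\ref{sec:two}. Write
\[
P=(x,u),\qquad R=(y,v),\qquad \xi=u+y,\qquad\eta=v+x .
\]
For $s\in\F^k$, let $p_s$ be the Bell distribution~\eqref{eq:flat} of
\[
\phi_s(t)=\omega^{\sum_i(a_i\cdot t\,\oplus\,s_i)} .
\]
Define $p'_{s'}$ from the $b_j$ in the same way.

Apply~\eqref{eq:flat} to the Choi state of $W_z$. Since $t\cdot t'+(t+x)\cdot(t'+y)=t\cdot y+x\cdot t'+x\cdot y$, the average over $(t,t')$ factorizes. Given $z$, the pairs $(x,\xi)$ and $(y,\eta)$ are therefore independent Bell samples of the states with phases $\omega^{f(\cdot,z)}$ and $\omega^{g(\cdot,z)}$. By (B1), we may drop $\Lambda,\Lambda'$ and translate the arguments of $f$ and $g$. So a sector sample can be generated as follows.
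\begin{quote}
Choose $e=(t,t',z)$ uniformly, and put $s_i=A_i(t,z)$ and $s'_j=B_j(t',z)$. Draw $(x,\xi)\sim p_s$ and $(y,\eta)\sim p'_{s'}$ independently.
\end{quote}
By (N1), each of $s$ and $s'$ is uniform, although they may be correlated.

\subsection{Equations of one stage}

The \emph{defect} of a quadratic $Q(x,\xi)$ is
\[
\df(Q)=\E_s\ \min_{\lambda\text{ affine}}\ \Pr_{p_s}[Q\ne\lambda].
\]
It is subadditive, and adding an affine function to $Q$ does not change it. Flipping $s_i$ applies a diagonal Clifford circuit to the state with phases $\phi_s$. Its symplectic matrix is
\[
\tau_i(x,\xi)=\big(x,\ \xi+(a_i\cdot x)a_i\big).
\]
Since $s$ is uniform, (B1) gives $\df(Q\circ\tau_i)=\df(Q)$.

\begin{lemma}\label{lem:stage}
If a matrix $\Gamma$ satisfies $\Gamma a_i\in\{0,a_i\}$ for all $i$, then $x\cdot\Gamma\xi$ vanishes on the support of every $p_s$. Conversely, if $\df(Q)<1/16$, then $Q\equiv x\cdot\Gamma\xi$ for such a matrix $\Gamma$.
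\end{lemma}
\begin{proof}
The substitution $t\mapsto t+\Gamma^\top x$ either fixes or exchanges the two bits $a_i\cdot t$ and $a_i\cdot(t+x)$. So it preserves $\phi_s(t)\phi_s(t+x)$. By~\eqref{eq:flat}, $p_s(x,\xi)=0$ unless $\xi\cdot\Gamma^\top x=0$.

For the converse, we first show that
\begin{equation}\label{eq:xonly}
\text{a quadratic $Q_0$ in $x$ alone with $\df(Q_0)<1/4$ is affine.}
\end{equation}
Suppose that $Q_0$ is not affine, and let $\lambda=\lambda_0(x)+r\cdot\xi$ be affine. The Fourier coefficients of $\chi=(-1)^{Q_0+\lambda_0}$ have modulus at most $1/2$, since $Q_0$ is at distance at least $1/4$ from every affine function. By~\eqref{eq:auto} and Parseval's identity,
\[
\big|\E_{p_s}(-1)^{Q_0+\lambda}\big|=\big|\E_{x,t}\,\chi(x)\rho(t)\rho(t+x)\big|=\Big|\sum_c\hat\chi(c)\hat\rho(c)^2\Big|\le\frac12 .
\]
This proves~\eqref{eq:xonly}.

Now let $\df(Q)<1/16$, and define the linear functions $h_i(w)=\widetilde Q((0,a_i),w)$. We have
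\[
Q_i:=Q+Q\circ\tau_i\equiv(a_i\cdot x)\,h_i(x,\xi),\qquad
Q_i+Q_i\circ\tau_j\equiv h_i(0,a_j)\,(a_i\cdot x)(a_j\cdot x).
\]
The second quadratic has defect below $1/4$, so it is affine by~\eqref{eq:xonly}. Hence $h_i(0,a_j)=0$ when $a_j\ne a_i$. The same holds when $a_j=a_i$, because $\widetilde Q$ is alternating. By (N2), $h_i$ depends on $x$ alone.

We can now apply~\eqref{eq:xonly} to $(a_i\cdot x)h_i$, which gives $h_i=0$ or $h_i=a_i\cdot x$. Since the $a_i$ span, $\widetilde Q((0,\xi),(x',\xi'))=x'\cdot\Gamma\xi$ for a matrix $\Gamma$ with $\Gamma a_i\in\{0,a_i\}$. Thus $Q\equiv x\cdot\Gamma\xi+Q_0(x)$. By the first part of the lemma $\df(Q_0)=\df(Q)$, and so $Q_0$ is affine.
\end{proof}

The lemma holds equally for the second stage, with $b_j,y,\eta$ in place of $a_i,x,\xi$.

\subsection{Equations of two stages}

Let $\bar A_i(e)$ and $\bar B_j(e)$ be the linear parts of $A_i(t,z)$ and $B_j(t',z)$. Define the symmetric matrices
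\[
\mu(e)=\sum_i\bar A_i(e)\,a_ia_i^\top,\qquad\nu(e)=\sum_j\bar B_j(e)\,b_jb_j^\top .
\]
Both are linear in $e$. By (N1), there are vectors $e_i$ with $\bar A_j(e_i)=\delta_{ij}$, so that $\mu(e_i)=a_ia_i^\top$. Likewise, every $b_jb_j^\top$ is a value of $\nu$.

\begin{lemma}\label{lem:cross}
Write $Q\in\cK$ as $Q_A(x,\xi)+Q_B(y,\eta)+\Xi\big((x,\xi),(y,\eta)\big)$ with $\Xi$ bilinear. Then $Q_A$ and $Q_B$ have defect at most $\epsilon$ for their respective stages. Moreover, there are matrices $M_0,M_0'$, depending only on $W$, such that
\begin{equation}\label{eq:cross}
\Xi\big((x,(M_0+\mu(e))x),\ (y,(M_0'+\nu(e))y)\big)=0\qquad\text{for all }e,x,y.
\end{equation}
\end{lemma}
\begin{proof}
Once $e$ and $(y,\eta)$ are fixed, $Q$ is $Q_A$ plus an affine function. Averaging and using~\eqref{eq:good} gives $\df(Q_A)\le\epsilon$. The same argument applies to $Q_B$.

Let $L_e$ be spanned by the differences of points in the support of $p_s$, and define $L'_e$ from $p'_{s'}$. Given $e$, draw $w_1,w_2\sim p_s$ and $w_1',w_2'\sim p'_{s'}$ independently. Then $\Xi(w_1+w_2,w_1'+w_2')$ is the sum of the four values $Q(w_i,w'_j)$. For uniform $e$, it is therefore nonzero with probability at most $4\epsilon$.

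By (B3), a linear function that is nonzero on $L_e$ equals $1$ at $w_1+w_2$ with probability at least $3/8$. Suppose that $\Xi$ is nonzero on $L_e\times L_e'$. Applying this bound to each argument in turn, $\Xi(w_1+w_2,w_1'+w_2')=1$ with conditional probability at least $9/64$. The fraction of such $e$ is thus at most $4\epsilon\cdot64/9<1/4$.

Since $x$ is uniform, $L_0$ projects onto all values of $x$, and so it contains the graph of some matrix $M_0$. The space $L_e$ is the image of $L_0$ under $\prod_i\tau_i^{\bar A_i(e)}$, so it contains the graph of $M_0+\mu(e)$. Choose $M_0'$ in the same way. For fixed $x$ and $y$, the left side of~\eqref{eq:cross} is a quadratic in $e$ that is nonzero on less than a quarter of its domain. Hence it is zero.
\end{proof}

The tensor decompositions shared by both stages are described by
\[
\cG=\{\Gamma:\ \Gamma a_i\in\{0,a_i\}\text{ for all }i,\ \ \Gamma^\top b_j\in\{0,b_j\}\text{ for all }j\}.
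\]
By (N2), this is a commutative algebra of projectors that contains $I$. We call $W$ \emph{irreducible} if $\cG=\{0,I\}$.

\begin{lemma}\label{lem:blocks}
Up to affine terms, the members of $\cK$ of the form $Q_1(P)+Q_2(R)$ are exactly the quadratics $x\cdot\Gamma u+y\cdot\Gamma^\top v$ with $\Gamma\in\cG$.
\end{lemma}
\begin{proof}
Such a quadratic equals $x\cdot\Gamma\xi+y\cdot\Gamma^\top\eta$, so it lies in $\cK$ by Lemma~\ref{lem:stage}. Conversely, if $Q_1(P)+Q_2(R)\in\cK$, then Lemmas~\ref{lem:stage} and~\ref{lem:cross} give
\[
Q_1(x,\xi)+Q_2(0,x)\equiv x\cdot\Gamma\xi,\qquad Q_1(0,y)+Q_2(y,\eta)\equiv y\cdot\Gamma'\eta,
\]
where $\Gamma a_i\in\{0,a_i\}$ and $\Gamma'b_j\in\{0,b_j\}$. Setting $x=0$ and $y=0$ shows that $Q_1(0,\cdot)$ and $Q_2(0,\cdot)$ are affine. Hence $Q_1\equiv x\cdot\Gamma u$ and $Q_2\equiv y\cdot\Gamma'v$. Then $\Xi=x\cdot(\Gamma+\Gamma'^\top)y$, and~\eqref{eq:cross} gives $\Gamma'=\Gamma^\top$.
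\end{proof}

\begin{definition}
A bilinear form $N(P,R)$ is a \emph{pairing} if $x\cdot u+N(P,R)\equiv Q$ for some $Q\in\cK$.
\end{definition}

The pairings form an affine space. It contains $N_0(P,R)=x\cdot y$, because $x\cdot\xi$ always vanishes. The form $N_0$ has rank $m$. Its left and right kernels consist of the $Z$ labels, so it identifies the bases in which the two stages are diagonal. Finding a matrix of low rank in an affine space is hard in general, but here the space is very small.

\begin{lemma}\label{lem:pairing}
Let $W$ be irreducible.
\begin{enumerate}[(a)]
\item If $m\ge2$, there is at most one pairing other than $N_0$, and it has rank $2m$.
\item If $m=1$ and some pairing other than $N_0$ has rank one, then $\mu=\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write a pairing as $N_0+E$, where
\[
E=x\cdot\delta y+x\cdot\alpha v+u\cdot\beta y+u\cdot\gamma v
\]
for $m\times m$ matrices $\alpha,\beta,\gamma,\delta$. These forms $E$ make up a linear space, and each agrees with a member of $\cK$ up to affine terms. Substituting $u=\xi+y$ and $v=\eta+x$ gives
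\begin{gather*}
Q_A\equiv x\cdot\alpha x+x\cdot\gamma^\top\xi,\qquad Q_B\equiv y\cdot\beta y+y\cdot\gamma\eta,\\
\Xi=x\cdot(\delta+\gamma^\top)y+x\cdot\alpha\eta+\xi\cdot\beta y+\xi\cdot\gamma\eta .
\end{gather*}
By Lemmas~\ref{lem:stage} and~\ref{lem:cross}, $\alpha$ and $\beta$ are symmetric and $\gamma^\top\in\cG=\{0,I\}$. Equation~\eqref{eq:cross} becomes
\begin{equation}\label{eq:matrix}
\delta+\gamma^\top+\alpha\big(M_0'+\nu(e)\big)+\big(M_0^\top+\mu(e)\big)\beta+\big(M_0^\top+\mu(e)\big)\gamma\big(M_0'+\nu(e)\big)=0 .
\end{equation}

\emph{Case $\gamma=I$.} We show that $m=1$ and $\mu=\nu$. Taking the polar form of~\eqref{eq:matrix} in $e$ gives
\begin{equation}\label{eq:polar}
\mu(e)\nu(e')=\mu(e')\nu(e)\qquad\text{for all }e,e'.
\end{equation}
If $\mu(e)=0$, then $a_ia_i^\top\nu(e)=0$ for all $i$, and so $\nu(e)=0$. Hence the matrices $\nu(e_i)$ span the image of $\nu$. Next, \eqref{eq:polar} gives $a_ia_i^\top\nu(e_j)=a_ja_j^\top\nu(e_i)$. When $a_i\neq a_j$ both sides must vanish. Therefore
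\begin{equation}\label{eq:kill}
\nu(e_i)a_j=0\qquad\text{whenever }a_j\ne a_i .
\end{equation}

Fix $i$ with $\nu(e_i)\ne0$. By~\eqref{eq:kill} and (N2), the vectors $a_j\ne a_i$ span a hyperplane $\{a:c\cdot a=0\}$, and $c\cdot a_i=1$. Thus $\Gamma=a_ic^\top$ satisfies $\Gamma a_j\in\{0,a_j\}$ for all $j$. If $a_j=a_i$, then $\nu(e_j)$ is symmetric and annihilates this hyperplane, so it is $0$ or $cc^\top$. If $a_j\ne a_i$, then $\nu(e_j)a_i=0$. It follows that $\nu(e)a_i\in\{0,c\}$ for every $e$.

Taking $\nu(e)=b_jb_j^\top$ shows that $b_j\cdot a_i=0$ or $b_j=c$. In both cases $\Gamma^\top b_j\in\{0,b_j\}$. So $\cG$ contains a matrix of rank one, and irreducibility forces $m=1$. Now $\mu$ and $\nu$ are nonzero linear forms, and~\eqref{eq:polar} says that they are equal.

\emph{Case $\gamma=0$.} Equation~\eqref{eq:matrix} gives $\delta=\alpha M_0'+M_0^\top\beta$ and $\alpha\nu=\mu\beta$ at every $e$. Transposing gives $\nu\alpha=\beta\mu$. Let $E'$ be another form of this case, possibly equal to $E$, with matrices $\alpha',\beta'$. Then
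\[
\alpha\beta'\mu=\alpha\nu\alpha'=\mu\beta\alpha',\qquad\beta'\alpha\nu=\beta'\mu\beta=\nu\alpha'\beta .
\]
Take $\mu=a_ia_i^\top$ in the first identity and $\nu=b_jb_j^\top$ in the second, and compare column spaces. This gives $\alpha\beta'a_i\in\{0,a_i\}$ and $\beta'\alpha b_j\in\{0,b_j\}$. Since $\beta'\alpha=(\alpha\beta')^\top$, we obtain
\begin{equation}\label{eq:scalar}
\alpha\beta'\in\cG=\{0,I\}.
\end{equation}

Suppose that $\alpha\beta=0$. Then $\beta\mu\beta=\nu\alpha\beta=0$, so $(\beta a_i)(\beta a_i)^\top=0$ for all $i$ and $\beta=0$. Then $\alpha\nu=0$ gives $\alpha=0$, and so $\delta=0$ and $E=0$.

Every nonzero $E$ of this case therefore has $\alpha\beta=I$. The matrix
$\left(\begin{smallmatrix}I+\delta&\alpha\\ \beta&0\end{smallmatrix}\right)$
of $N_0+E$ is then invertible. If $E'$ is also nonzero, then $\alpha\beta'$ is invertible, so~\eqref{eq:scalar} gives $\beta'=\beta$. Applying the previous paragraph to $E+E'$ yields $E'=E$.

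If $m\ge2$, only the second case occurs, which proves (a). A pairing as in (b) must belong to the first case.
\end{proof}

\begin{example}
The situation in (b) does occur. Let $m=\kappa=1$, $A_1=x$ and $A_2=1\oplus x\oplus z$, and take the same two functions for the second stage. Then $W_0\doteq H$ and $W_1\doteq SHS$. There are three pairings of rank one, with left kernels spanned by $X$, $Y$ and $Z$, respectively.
\end{example}

\section{Learning circuits of $T$-depth two}\label{sec:two}

We call a family $(V_z)$ of $m$-qubit unitaries \emph{aligned} if, up to a phase independent of $z$,
\begin{equation}\label{eq:aligned}
\bra yV_z\ket x=2^{-m/2}(-1)^{x\cdot y}\,\omega^{F(x,z)+F'(y,z)}
\end{equation}
for some $F,F'$ of level $3$. The learner will align the family $(U_z)$ by known Clifford circuits, and then learn $F$ and $F'$.

\subsection{Splitting into blocks}

\begin{lemma}\label{lem:split}
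Given $\cK$ satisfying~\eqref{eq:good}, we can find in time $O(n^6)$ a partition of the $m$ qubits into blocks, and Clifford circuits to apply before and after $U$, so that up to a phase independent of $z$,
\begin{equation}\label{eq:split}
U_z=\omega^{\theta(z)}\bigotimes_cC'_cW^c_zC_c .
\end{equation}
Here each $W^c$ is an irreducible normal form with no $\theta$ term, and $C_c,C'_c$ are Clifford circuits on block $c$.
\end{lemma}
\begin{proof}
Make a linear change of $x$ and the inverse transpose change of $y$, absorbing both into $C$ and $C'$, so that the minimal projectors of $\cG$ become coordinate projectors. Each $a_i$ and each $b_j$ is then supported in one block. Hence $W_z=\omega^{\theta(z)}\bigotimes_cW_z^c$, and the factors are irreducible by minimality.

The polar form of the quadratic in Lemma~\ref{lem:blocks} is $[P,\Pi P']+[R,\Pi'R']$, where $\Pi=\Gamma^\top\oplus\Gamma$ and $\Pi'=\Gamma\oplus\Gamma^\top$. Having no term that mixes $P$ and $R$ is a linear condition on $\cK$, and it is the same in the learner's coordinates. The learner thus obtains the algebra of pairs $(C^{-1}\Pi C,\ C'\Pi'C'^{-1})$ for $\Gamma\in\cG$.

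It finds the minimal projectors by splitting successively along a basis of this algebra. Their images decompose the input and output label spaces into orthogonal symplectic subspaces. It chooses Clifford circuits that move these subspaces onto consecutive groups of qubits. With the blocks of $W$ in the same order, $C$ and $C'$ now preserve every block, so they are tensor products.
\end{proof}

\subsection{Aligning the blocks}

When $z$ is a basis state, a query acts on the blocks separately. Projecting sector samples onto a block therefore gives sector samples of that block, and Section~\ref{sec:bell} applies to it. We fix one block and drop the index $c$.

An affine symplectic map preserves $x\cdot u$ up to affine terms. So the learner can compute the pairings in its own coordinates, where $N_0$ appears as $N_0(CP,C'^{-1}R)$. Ranks are unchanged. By Lemma~\ref{lem:pairing}, there are at most two pairings if $m\ge2$, and trivially at most $16$ if $m=1$, so the learner can list them. Call the block \emph{exceptional} if more than one has rank $m$.

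\begin{lemma}\label{lem:regular}
A block that is not exceptional can be aligned by Clifford circuits computed from its pairing of rank $m$.
\end{lemma}
\begin{proof}
This pairing is $N_0(CP,C'^{-1}R)$, and its two kernels are maximal isotropic. Apply Clifford circuits that turn both kernels into the $Z$ labels, and then a CNOT circuit that turns the pairing into $x\cdot y$. After this, $C$ and $C'$ preserve the $Z$ labels. Up to global phases they act as
\[
C\ket x=\omega^{h(x)}\ket{Lx+x_0},\qquad C'^\dag\ket y=\omega^{h'(y)}\ket{L'y+y_0},
\]
where $h,h'$ have level $2$ and $Lx\cdot L'y=x\cdot y$. Substitution in Definition~\ref{def:normal} gives~\eqref{eq:aligned}.
\end{proof}

In an exceptional block, a wrong choice of bases could make the phases depend on $z$ at a level higher than three. We test for this directly.

\begin{lemma}\label{lem:exceptional}
With $O(n)$ queries, we can find with high probability one-qubit Clifford gates that align a given exceptional block.
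\end{lemma}
\begin{proof}
1) \emph{Form of the block.} By Lemma~\ref{lem:pairing}, $m=1$ and $\mu=\nu$. The form $\mu$ does not involve $t'$, and $\nu$ does not involve $t$. So both equal a nonzero linear function $\ell(z)$, and $k,k'$ are even. We have
\[
f(x,z)=f(0,z)+x\Big(k-2\sum_iA_i(0,z)+4\Lambda z\Big).
\]
The bracket has level $2$, and equals an even constant plus $2\ell+4r$ for some quadratic $r(z)$. The same holds for $g$, with a quadratic $r'$. Move the constant powers of $S$ into $C$ and $C'$. Drop the factor $\omega^{f(0,z)+g(0,z)}$, which does not affect alignment. The block becomes $C'V_zC$, where
\[
V_z=Z^{r'(z)}K_{\ell(z)}Z^{r(z)},\qquad K_0=H,\quad K_1=SHS .
\]
Let $\zeta$ be the label of $Z$. On labels, $K_0$ exchanges $X$ with $Z$, and $K_1$ exchanges $Y$ with $Z$. The linear map $K_0+K_1$ is thus invertible and fixes $\zeta$.

2) \emph{Candidates.} For each of the $24^2$ pairs $(G,G')$ of one-qubit Clifford gates, put $J=CG$ and $J'=G'C'$. Choose their phases so that they lie in the group generated by $H$ and $S$. Let $P=J\zeta$ and $P'=J'^{-1}\zeta$.

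Up to phase, the $16$ Clifford gates that do not fix $\zeta$ are the gates $T^{h'}HT^h$ with $h,h'\in\{0,2,4,6\}$. Their action on labels determines $h$ and $h'$ modulo $4$. Call the pair \emph{admissible} if, for all $z$,
\begin{equation}\label{eq:lambda}
J'V_zJ=\lambda(z)\,T^{h'(z)}HT^{h(z)}
\end{equation}
with such exponents and some phase $\lambda(z)$. Call it \emph{good} if in addition $h$ and $h'$ have level $2$. The pair $(C^\dag,C'^\dag)$ is good.

Admissibility means that $K_0P'\ne P$ and $K_1P'\ne P$. In that case $P$, $K_0P'$ and $K_1P'$ are the three nonzero labels, so $P=(K_0+K_1)P'$. In particular, $P=\zeta$ if and only if $P'=\zeta$.

For an admissible pair, write $h=2\varepsilon+4\hat r$ and $h'=2\varepsilon'+4\hat r'$ with Boolean functions $\varepsilon,\varepsilon',\hat r,\hat r'$. The functions $\varepsilon,\varepsilon'$ depend only on $\ell(z)$, so they are affine. Comparing the Pauli factors in~\eqref{eq:lambda} shows that
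\begin{equation}\label{eq:labels}
r\,\zeta+r'K_j\zeta+\hat r\,P+\hat r'K_jP'\quad\text{is constant on the half }\{\ell=j\},\qquad j=0,1 .
\end{equation}
Since $P$ and $K_jP'$ form a basis, $\hat r$ and $\hat r'$ are quadratic on each half. Hence they have degree at most three.

3) \emph{The test.} A one-qubit Clifford gate has inverse equal to its eleventh power, up to phase. So Low's algorithm~\cite{Low09} identifies the block at any given $z$, up to phase, with $O(1)$ queries and no error. In one trial, choose $z,a,b,c$ uniformly and identify the block at the points of $z+\mathrm{span}\{a,b,c\}$. Reject a pair if~\eqref{eq:lambda} fails at one of these points, or if $\Delta_a\Delta_b\Delta_ch$ or $\Delta_a\Delta_b\Delta_ch'$ is nonzero at $z$.

A good pair is never rejected. An inadmissible pair is rejected with probability at least $1/2$. For any other pair, one of the two third differences is four times a nonzero trilinear form in $(a,b,c)$, so the pair is rejected with probability at least $1/8$. After $O(n)$ trials, with high probability exactly the good pairs remain.

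4) \emph{Every good pair aligns the block.} The functions $xh(z)$ and $yh'(z)$ have level $3$. It remains to show that $\lambda=\omega^{\vartheta}$ for some $\vartheta$ of level $3$. All the values of $\lambda$ are powers of $\omega$, since these are the only scalars in the group generated by $H$ and $S$.

If $P=P'=\zeta$, then $J$ and $J'$ are monomial matrices. By the top left entry of~\eqref{eq:lambda}, $\lambda(z)$ is a constant times a fixed entry of $V_z$. So $\vartheta$ has level $2$.

Otherwise $P\ne\zeta$ and $P'\ne\zeta$. As the pair is good, $\hat r$ and $\hat r'$ are quadratics. Fix $a,b\in\ker\ell$, and let $\varrho,\varrho',\hat\varrho,\hat\varrho'$ be the values at $(a,b)$ of the polar forms of $r,r',\hat r,\hat r'$. Taking second differences in~\eqref{eq:labels} gives
\[
\varrho\zeta+\hat\varrho P=K_j(\varrho'\zeta+\hat\varrho'P'),\qquad j=0,1 .
\]
Adding the two equations and inverting $K_0+K_1$ gives $\varrho'\zeta+\hat\varrho'P'=0$. Then also $\varrho\zeta+\hat\varrho P=0$, so all four values vanish. Thus $r,r',\hat r,\hat r'$ are affine on each half.

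On the half $\{\ell=j\}$, equation~\eqref{eq:lambda} now expresses the scalar $\lambda(z)$ as a fixed matrix times four fixed Hermitian Pauli operators raised to affine Boolean exponents. Collecting the $X$ and $Z$ factors produces only phases $\mathrm i^{A}$ and $(-1)^{AA'}$ with $A,A'$ affine. Hence $\lambda=\omega^{\vartheta_j}$ on this half, for a function $\vartheta_j$ of level $2$. Therefore $\vartheta=(1-\ell)\vartheta_0+\ell\vartheta_1$ has level $3$.
\end{proof}

\subsection{The learning algorithm}

\begin{algorithm}[h]
\Input{An oracle for $U$ of $T$-depth at most two.}
\Output{A Clifford$+T$ circuit for $U$.}
\begin{enumerate}[(1)]
\item Locate the sectors by Lemma~\ref{lem:sectors}. If $m=0$, set $F=0$ and go to step (6).
\item Take $O(n^2)$ sector samples, compute $\cK$, and split $U$ into blocks by Lemma~\ref{lem:split}.
\item Take $O(n^2)$ new sector samples. For each block, compute its pairings from the projected samples.
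\item Align each block, by Lemma~\ref{lem:exceptional} if it is exceptional and by Lemma~\ref{lem:regular} otherwise.
\item Learn the input phase $F$ of~\eqref{eq:aligned}, normalized by $F(0,z)=0$, using Lemma~\ref{lem:phase}(b).
\item Learn the diagonal gate $D_{F'}\doteq U D_F^\dag(H^{\otimes m}\otimes I)$ using Lemma~\ref{lem:phase}(b).
\item Output $D_{F'}(H^{\otimes m}\otimes I)D_F$, with the Clifford circuits of steps (1), (2) and (4) undone.
\end{enumerate}
\caption{Learning a circuit of $T$-depth two}\label{alg:two}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We need Lemma~\ref{lem:sectors} to succeed, condition~\eqref{eq:good} to hold in step (2) and for every block in step (3), and Lemma~\ref{lem:exceptional} to succeed for every exceptional block. These are at most $2n+2$ events, each holding with high probability given the earlier ones. With suitable constants, all of them hold with probability at least $1-3^{-n}$. If a step meets data inconsistent with these events, the algorithm stops.

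After step (4), every factor in~\eqref{eq:split} is aligned. Since $\theta$ has level $3$, the whole family $(U_z)$ is aligned. Moving $F(0,z)$ into $F'$, we may assume that $F(0,z)=0$.

Step (5) needs the gate $D_{F(\cdot,z)}$ on an $m$-qubit register. Copy the register into fresh qubits with CNOT gates, and query $U$ on the copy together with $\ket z$. Measure the copy, obtaining $y$. By~\eqref{eq:aligned}, the amplitude of $\ket x$ in the register has been multiplied by $(-1)^{x\cdot y}\omega^{F(x,z)}$, up to a factor independent of $x$. Applying $Z^y$ leaves the required gate, at the cost of one query. Hence step (5) finds $F$ exactly.

Step (6) treats all $n$ qubits as the quantum register of Lemma~\ref{lem:phase}. It finds $F'$ up to a constant, including the relative phases between sectors. The output therefore equals $U$ up to a global phase.

Step (1) uses $O(n)$ queries, and each later step uses $O(n^2)$. Each query is accompanied by $O(n^3)$ gates. The time is dominated by Gaussian elimination in steps (2) and (3), with $O(n^2)$ equations and $O(n^2)$ unknowns in total, which takes time $O(n^6)$. The hypothesis consists of Clifford circuits and two diagonal gates of level $3$. Its size and $T$-depth follow from Section~\ref{sec:prelim}.
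\end{proof}

\section{Discussions}\label{sec:disc}

We have shown that two stages of $T$ gates can be learned exactly in polynomial time, whatever the Clifford circuits around them, and that one stage costs no more queries than a Clifford circuit, up to a constant factor. Both algorithms use only forward queries.

Two questions remain at $T$-depth two. First, our algorithm learns the phase function of each stage but does not decompose it into at most $n$ independent parities. This is why the hypothesis needs ancillas to reach $T$-depth two, and we do not know whether they can be avoided in polynomial time. Second, the number of queries needed by an efficient learner lies between $\Omega(n)$ and $O(n^2)$.

Our proofs use the fact that the target has no ancillas, through condition (N1). They also use the freedom to choose inputs, whereas the algorithm of~\cite{LC22} measures only copies of $U\ket{0^n}$. Learning general $T$-depth one output states from copies is a different problem, which we do not settle.

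Finally, the analysis rests on the factorization of a sector sample into one sample for each stage. With three stages, the middle one is adjacent to neither the input nor the output, and we know of no such factorization. Whether all circuits of $T$-depth three can be learned in polynomial time is open.

\end{document}
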